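\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wb}{\overline{w}}

\begin{document}

\title{Cost Information and Search Intensity:\\
A Short Proof of Atayev's Welfare Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
\citet{atayev2022} studies simultaneous search when sellers share a random
marginal cost. He assumes that search is cheap enough to be active at every
cost level and selects stable equilibria with active search. He then shows
that hiding the cost from consumers raises expected search and consumer
surplus, and lowers expected profit and total surplus. We give a short proof
of all four statements under the same assumptions. An accounting identity
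turns consumer surplus into a weighted average of search intensities, and one
application of the Cauchy--Schwarz inequality bounds that average. The proof
uses no derivatives and no closed-form integrals.
\end{abstract}

\section{Introduction}

Models of consumer search have usually found that buyers gain from knowing
what it costs sellers to produce (e.g., \citealp{dana1994};
\citealp{janssenetal2011}). \citet[Proposition~3]{atayev2022} reaches the
opposite conclusion in the simultaneous search model of
\citet{burdettjudd1983}. Suppose that sellers share a non-degenerate random
marginal cost, that the search cost is low enough for some consumers to
compare prices at every cost level, and that stable equilibria with such
comparison are played. Then uninformed consumers search more and obtain more
surplus in expectation than informed ones, while profit and total surplus are
lower.

The proof of this result is much harder than its statement. It computes the
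equilibrium in terms of logarithms, differentiates it twice with respect to
the cost, and signs the curvature of search, consumer surplus and profit one
at a time. Consumer surplus takes the most work. Its curvature depends on a
quadratic expression in a logarithm, whose sign is found from two further
inequalities involving square roots.

This paper proves the same result without these calculations. Let $w$ be the
consumers' valuation minus the marginal cost, $s$ the search cost, and $q$ the
share of consumers who compare two prices. We use two identities. First,
consumer surplus is $q(w-s)$, since total surplus is $w-qs$ and industry
profit is $(1-q)w$. Second, the condition that makes informed consumers
indifferent between one price quote and two can be written as
\[
 w=\int_0^1 \frac{w^2}{(w-s)(1-q+2qx)}\,2x\,dx .
\]
The denominator is linear in $w-s$ and in consumer surplus. Averaging over
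costs and applying the Cauchy--Schwarz inequality therefore compares consumer
surplus in the two regimes directly. The comparison of search intensities
takes one line, and those of profit and total surplus follow by accounting.

Section~\ref{s:lit} reviews earlier work and Section~\ref{s:model} describes
the model. Section~\ref{s:eq} derives the equilibria and
Section~\ref{s:welfare} compares them. Section~\ref{s:ext} treats three
variants of the model, and Section~\ref{s:concl} concludes. Proofs are in the
appendix; the proof of the welfare comparison is Appendix~\ref{a:welfare}.

\section{Related Literature}\label{s:lit}

The closest paper is \citet{atayev2022}, to which the model and the theorem
are due.\footnote{We refer throughout to the 2022 version. The paper was later
issued as ZEW Discussion Paper 23-043 (2023), whose proofs we have not seen.}
We also take three ideas from it: writing prices as functions of their
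quantiles, the concavity of the gain from search in the search intensity, and
the use of Jensen's inequality to rank intensities. We prove what we need
about them here. Our contribution is the comparison of consumer surplus, which
is the difficult step, and the deduction of the profit comparison from it. The
inequality we use for this is classical: it is the convexity of $a^2/b$, or
equivalently the concavity of the harmonic mean \citep[see][]{hlp1952}.

A second group of papers concerns the pricing game. \citet{burdettjudd1983}
find the equilibrium price distribution and show that there can be two
equilibria with dispersed prices. \citet{johnenronayne2021} show when the
pricing equilibrium is unique, and theirs is the only economic result that we
use without proof. \citet{albrechtwhitmeyer2026} work with quantiles of
normalized margins to study cost pass-through under general patterns of price
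comparison. The economic force in the theorem, that a smaller range for prices
discourages search and so weakens competition, also drives the analyses of
price caps by \citet{fershtmanfishman1994} and \citet{armstrongetal2009}.

Finally, \citet{dana1994}, \citet{janssenetal2011} and \citet{duffieetal2017}
study cost uncertainty with sequential search. There a consumer learns about
the cost from one quote before deciding whether to ask for another. This does
not happen under simultaneous search, and our argument does not apply to those
models.

\section{Model}\label{s:model}

There are $N\ge2$ firms selling a homogeneous good and a unit mass of
consumers, each of whom wants one unit and values it at $v$. The firms' common
marginal cost equals $c_k$ with probability $f_k>0$, where
$0\le c_1<\dots<c_K<v$. We write $\E$ for the average over $k$ and put
\[
 w_k=v-c_k,\qquad \wb=\E[w_k].
\]

Firms see the cost and set prices simultaneously, possibly at random. Before
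seeing any price, each consumer chooses a number $m\in\{1,\dots,N\}$, pays
$(m-1)s$ with $s>0$, and samples $m$ firms uniformly at random. She buys at
the lowest sampled price if it does not exceed $v$, and breaks ties at random.
In one regime consumers know only the distribution of the cost when they
choose $m$. In the other they know its realization.

We study Bayesian Nash equilibria. An equilibrium has \emph{active search} if
a positive share of consumers sample at least two firms.

\section{Equilibrium}\label{s:eq}

This section derives the equilibria that \citet{atayev2022} compares, in a
form suited to our proof. We leave aside the equilibrium of
\citet{diamond1971}, in which every consumer samples one firm and every firm
charges $v$.

\subsection{Unobserved Production Marginal Cost}

If everybody compared prices, competition would make the last quote worthless.
So some consumers must be content with one quote, and because later quotes are
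worth less than the second, nobody buys a third. Appendix~\ref{a:onetwo} gives
the details of this standard argument.

\begin{lemma}\label{l:onetwo}
In an equilibrium with active search, a share $q\in(0,1)$ of consumers sample
two firms and all others sample one.
\end{lemma}

We call $q$ the \emph{search intensity}. If a firm's price is lower than a
given rival's with probability $x$, its sales are $D(q,x)/N$, where
\[
 D(q,x)=1-q+2qx .
\]
Let each firm draw $x$ uniformly from $[0,1]$ and charge
\begin{equation}\label{e:price}
 p_k(x)=c_k+\frac{(1-q)w_k}{D(q,x)} .
\end{equation}
Each of these prices earns $(1-q)w_k/N$. A price below $p_k(1)$ earns less,
and a price above $p_k(0)=v$ earns nothing. Hence \eqref{e:price} is an
equilibrium of the pricing game. It is the only one, by the following theorem
of \citet{johnenronayne2021}: when identical firms are sampled symmetrically,
a positive share of consumers see exactly one price, and a positive share see
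exactly two, the pricing game has a unique equilibrium.

The quantile $x$ of a single quote has density $1$, and that of the cheaper of
two quotes has density $2x$. Since $(1-q)(1-2x)=D(q,x)-2x$, a second quote
lowers the expected price paid at cost $c_k$ by
\begin{equation}\label{e:G}
 \int_0^1(1-2x)\,p_k(x)\,dx=w_k\bigl(1-G(q)\bigr),
 \qquad\text{where}\quad
 G(q)=\int_0^1\frac{2x}{D(q,x)}\,dx .
\end{equation}
An uninformed consumer is thus indifferent between one quote and two exactly
when
\begin{equation}\label{e:U}
 G(q)=1-s/\wb .
\end{equation}

As in \citet{atayev2022}, an equilibrium is \emph{stable} if the gain from a
second quote exceeds $s$ at slightly lower intensities and falls short of $s$
at slightly higher ones.

\begin{proposition}\label{p:eq}
The function $G$ is positive, continuous and strictly convex on $[0,1]$, with
$G(0)=G(1)=1$. Let $\gamma=1-\min G\in(0,1)$ and $\overline{s}=\gamma\wb$.
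The equilibria with active search are given by \eqref{e:price} and the roots
of \eqref{e:U}. There are two if $s<\overline{s}$, of which only the larger is
stable, one if $s=\overline{s}$, and none if $s>\overline{s}$. For
$s\le\overline{s}$, the largest root $q^U$ satisfies
\begin{equation}\label{e:test}
 G(q)<1-s/\wb\quad\Longrightarrow\quad q<q^U
 \qquad\text{for all } q\in[0,1].
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{a:eq}. Property \eqref{e:test} says that if
uninformed consumers would strictly prefer a second quote at intensity $q$,
then their equilibrium intensity is above $q$. This is all that the welfare
comparison needs from stability. At $s=\overline{s}$ the single root is stable
only from above. Like \citet{atayev2022}, we include it among the stable
equilibria.

\subsection{Observed Production Marginal Cost}

Once consumers have seen $c_k$, the game is that of the previous subsection
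with a single cost level. Proposition~\ref{p:eq} with $K=1$ gives the
following.

\begin{corollary}\label{c:obs}
When consumers observe $c_k$, an equilibrium with active search exists if and
only if $s\le\overline{s}_k:=\gamma w_k$. The stable intensity $q_k$ is the
largest root of
\begin{equation}\label{e:O}
 G(q_k)=1-s/w_k .
\end{equation}
\end{corollary}

Because $w_K$ is the smallest of the $w_k$, the condition
$s\le\overline{s}_K$ ensures that $q_1,\dots,q_K$ and $q^U$ all exist.

\section{Welfare Analysis}\label{s:welfare}

Consider the market at cost $c_k$ and intensity $q$. Every consumer buys, and
a share $q$ pay the search cost. Each of the $N$ firms earns $(1-q)w_k/N$.
Total surplus, industry profit and consumer surplus are therefore
\begin{equation}\label{e:acc}
 TS=w_k-qs,\qquad \Pi=(1-q)w_k,\qquad CS=TS-\Pi=q\,(w_k-s).
\end{equation}
We mark their expected values with $U$ when the cost is unobserved and with
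$O$ when it is observed. The main result is Proposition~3 of
\citet{atayev2022}.

\begin{proposition}\label{p:welfare}
Let $K\ge2$ and $0<s\le\overline{s}_K$, and select the stable equilibria with
active search.\footnote{The condition $K\ge2$ says only that the cost is
uncertain. If $K=1$, the two regimes are the same game.} Then
\begin{itemize}
\item[(i)] $q^U>\E[q_k]$,
\item[(ii)] $CS^U>CS^O$,
\item[(iii)] $\Pi^U<\Pi^O$, and
\item[(iv)] $TS^U<TS^O$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{a:welfare}, and its idea is as follows. By
\eqref{e:acc}, expected consumer surplus in either regime is $\wb-s$ times a
search intensity. For uninformed consumers this intensity is $q^U$. For
informed consumers it is the average $\hat q$ of the $q_k$ with weights
proportional to $f_k(w_k-s)$. Parts (i) and (ii) thus make the same kind of
claim: a certain average of the $q_k$ lies below $q^U$. By \eqref{e:test}, it
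is enough to show that uninformed consumers would want to search more at that
average. Jensen's inequality does this for $\E[q_k]$, and the Cauchy--Schwarz
inequality does it for $\hat q$.

The other two parts need no further estimate. More search uses up more
resources, so total surplus falls. Consumers nevertheless receive more, so
firms must receive less.

\section{Extensions}\label{s:ext}

The same proof covers the three variants considered by \citet{atayev2022}. In
the last two we keep the assumptions of Proposition~\ref{p:welfare}. We show
that the outcomes compared above remain equilibria, and make no claim about
other equilibria.

\subsection{Continuous Distribution of Production Marginal Cost}

Let the cost have any non-degenerate distribution on $[0,\overline{c}]$, where
$\overline{c}<v$, and let $s\le\gamma(v-\overline{c})$. Then $w=v-c$ is
bounded, and $w-s$ is bounded away from zero. In Appendix~\ref{a:welfare},
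Tonelli's theorem allows us to exchange $\E$ with the integral over $x$, and
dominated convergence gives the continuity near $x=1/2$. Parts (i)--(iv)
follow with no other change.

\subsection{Truly Costly Search}

Suppose that the first quote also costs $s$ and that consumers may stay out of
the market. Since $D(q,x)\le1+q$, we have $G(q)\ge1/(1+q)$. At a root of
$G(q)=1-s/w$ this says that $q(w-s)\ge s$. Taking $w=w_k$ or $w=\wb$, we see
that consumers are willing to pay for the first quote in both regimes. The
equilibria are preserved, and consumer and total surplus fall by $s$ in each
regime. Hence (i)--(iv) still hold.

\subsection{Price-comparing Consumers}

Suppose that a share $\lambda<\min_k q_k$ of consumers see two prices at no
cost. By (i), also $\lambda<q^U$. Prices and the gain from search depend only
on the total share $q$ who see two prices. So $q_k$ and $q^U$ remain
equilibrium values of that share, with the other consumers sampling twice with
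probability $(q-\lambda)/(1-\lambda)$. These consumers have the same payoff as
before, profit is unchanged, and consumer and total surplus rise by
$\lambda s$ in each regime. Hence (i)--(iv) hold for every such $\lambda$.

\section{Conclusion}\label{s:concl}

Atayev's comparison of stable equilibria at low search costs can be proved
without computing how the equilibrium responds to the marginal cost. It is
enough to write consumer surplus as $q(w-s)$ and to average the consumers'
indifference condition over costs.

\appendix
\numberwithin{equation}{section}

\section{Proofs}

\subsection{Proof of Lemma \ref{l:onetwo}}\label{a:onetwo}

Fix a cost $c$. No firm prices below $c$ with positive probability, since some
firm would then sell at a loss.

\emph{Some consumers sample one firm.} Suppose instead that the smallest
sample size in use is $m\ge2$. Let $J$ be the set of firms that price above
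$c$ with positive probability, and suppose that $|J|\ge m-1$. A firm outside
$J$ would gain by pricing slightly above $c$. So $J$ contains all firms, and
all of them earn positive profit. Let $\overline p\le v$ be the highest point
of their price supports. A firm with an atom at $\overline p$ could sell there
only through ties and would gain by undercutting. Hence there is no atom at
$\overline p$. But then sales vanish as the price approaches $\overline p$,
which contradicts positive profit. Thus $|J|\le m-2$ at every cost. Any $m-1$
quotes then include the price $c$, so nobody would pay for the $m$th, a
contradiction.

\emph{Nobody samples three or more firms.} Let $N\ge3$. By the first step, all
firms earn positive profit, so the lowest point $\underline p$ of their
supports lies in $(c,v]$. At least two supports contain $\underline p$, since
a firm alone at the bottom could raise its price without losing sales. No firm
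has an atom at $\underline p$, since another firm whose support contains
$\underline p$ would do better just below it. So with positive probability two
firms are both strictly cheaper than a third.

List the prices in uniformly random order as $P_1,\dots,P_N$. Taking
expectations over costs, prices and the order, the gain from quote number
$m+1$ is $g_m=\E(\min\{P_1,\dots,P_m\}-P_{m+1})^+$. By exchangeability, for
$m\ge2$,
\begin{equation}\label{e:gains}
 g_m\le\E(\min\{P_1,P_2\}-P_3)^+\le\E(P_1-P_3)^+=g_1 .
\end{equation}
The second inequality is strict, because $\max\{P_2,P_3\}<P_1$ with positive
probability. Sampling one firm is optimal, so $g_1\le s$. Hence $g_m<s$ for
all $m\ge2$, and nobody buys a third quote. \qed

\subsection{Proof of Proposition \ref{p:eq}}\label{a:eq}

For $x\in(0,1]$, the number $D(q,x)$ is a weighted average of $1$ and $2x$
with weights $1-q$ and $q$. The integrand of $G$ therefore lies in $(0,2]$ and
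is continuous in $q$. It is strictly convex in $q$ unless $x=1/2$. So $G$ is
positive, continuous and strictly convex, and $G(0)=G(1)=1$ by substitution.

By Lemma~\ref{l:onetwo} and the uniqueness of \eqref{e:price}, an equilibrium
with active search satisfies \eqref{e:price} and \eqref{e:U}. Conversely,
these equations give $g_1=s$, and the weak inequalities \eqref{e:gains} show
that larger samples do no better. So they define an equilibrium.

The gain $\wb(1-G(q))$ is strictly concave, vanishes at $0$ and $1$, and has
maximum $\overline{s}$. This gives the number of roots. The gain exceeds $s$
strictly between the roots and is below $s$ outside them, which gives the
stability claim and \eqref{e:test}. \qed

\subsection{Proof of Proposition \ref{p:welfare}}\label{a:welfare}

(i) By the convexity of $G$, equation \eqref{e:O}, and the strict convexity of
$1/w$,
\[
 G(\E[q_k])\le\E[G(q_k)]=1-s\,\E[1/w_k]<1-s/\wb .
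\]
Hence $\E[q_k]<q^U$ by \eqref{e:test}.

\medskip
\noindent(ii) Since $G>0$, equation \eqref{e:O} gives $w_k>s$. Define the
weighted average
\[
 \hat q=\frac{\E[(w_k-s)\,q_k]}{\wb-s}\in(0,1).
\]
As $D$ is affine in $q$, we have
$\E[(w_k-s)D(q_k,x)]=(\wb-s)D(\hat q,x)$. The Cauchy--Schwarz inequality, in
the form $\E[a^2/b]\ge(\E[a])^2/\E[b]$ for $b>0$, now gives
\begin{equation}\label{e:CS}
 \E\left[\frac{w_k^2}{(w_k-s)\,D(q_k,x)}\right]
 \ \ge\ \frac{\wb^{\,2}}{(\wb-s)\,D(\hat q,x)}
 \qquad\text{for all } x\in[0,1].
\end{equation}
At $x=1/2$ we have $D=1$, and $w_k/(w_k-s)$ varies with $k$. So \eqref{e:CS}
is strict at $x=1/2$ and, by continuity, near it. Multiply \eqref{e:CS} by
$2x$ and integrate. By \eqref{e:O}, the left side becomes
$\E[w_k^2\,G(q_k)/(w_k-s)]=\E[w_k]=\wb$. Therefore
\[
 \wb>\frac{\wb^{\,2}\,G(\hat q)}{\wb-s},
 \qquad\text{that is,}\qquad G(\hat q)<1-s/\wb .
\]
Hence $\hat q<q^U$ by \eqref{e:test}, and \eqref{e:acc} gives
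$CS^O=(\wb-s)\,\hat q<(\wb-s)\,q^U=CS^U$.

\medskip
\noindent(iii) and (iv) By \eqref{e:acc} and part (i),
$TS^U=\wb-s\,q^U<\wb-s\,\E[q_k]=TS^O$. Together with part (ii), this gives
$\Pi^U=TS^U-CS^U<TS^O-CS^O=\Pi^O$. \qed

\end{document}
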